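\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Range}{\mathbf{Range}}

\title{Penalty and Augmented Newton Methods:\\ A Short Proof of the Global Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Morshed's global linear convergence theorems for the \textit{Penalty Newton} and \textit{Augmented Newton} methods \cite{morshed}. The rates are unchanged, no hypothesis is added, and the Hessian may be singular. One step of either method is described by a difference of two squares, and both squares are bounded by means of the same elementary inequality. The argument needs no pseudo-inverse, Woodbury identity or comparison of spectra. We also prove that the iterates stay in the level set on which the hypotheses hold, and that they converge to a minimizer.
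\end{abstract}

\noindent\textbf{Key words.} Newton Method, Augmented Newton Method, Penalty Newton Method, Heavy Ball Momentum, Relative Smoothness, Lyapunov Function.

\smallskip
\noindent\textbf{AMS subject classifications.} 49M15, 65K05, 90C25, 90C30.

\section{Introduction}

This note concerns second order methods for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and twice differentiable. Our aim is to simplify the convergence theory of two regularized Newton methods. We begin with the origins of these methods and of their analysis.

\paragraph{Historical developments} Levenberg \cite{levenberg} and Marquardt \cite{marquardt} stabilized Newton-type steps for least squares problems by adding a positive definite matrix to the linear system. Polyak \cite{polyak} introduced heavy ball momentum, in which each step inherits part of the previous one. Hestenes \cite{hestenes} combined a quadratic penalty with a multiplier update in the augmented Lagrangian method.

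\paragraph{Modern developments} Karimireddy \textit{et al.} \cite{karimireddy} proved a global linear rate for Newton's method from upper and lower quadratic bounds in the Hessian seminorm. Gower \textit{et al.} \cite{gower} took these bounds as hypotheses and extended the analysis to random subspaces. In the same setting, Morshed \cite{morshed} introduced the \textit{Penalty Newton Method} (PNM) and the \textit{Augmented Newton Method} (ANM), and obtained their linear rates \cite[Theorems 4.5 and 4.6]{morshed}. Other work treats regularization depending on the gradient \cite{mishchenko}, inertial Newton dynamics \cite{castera} and accelerated Newton steps \cite{doikov}. It concerns different schemes, and we know of no other proof of Morshed's two theorems.

The analysis in \cite{morshed} rests on nine lemmas (2.1, 2.2, 2.4--2.6 and 4.1--4.4 there). Its main difficulty is the momentum term. That term is rewritten through an auxiliary matrix by the Woodbury identity. The spectrum of this matrix is found by a singular value decomposition, its range is identified, and the Courant--Fischer theorem is applied. The gradient term is treated separately, through the pseudo-inverse of the Hessian.

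\subsection{Newton Method}

The damped Newton step $s=x_{k+1}-x_k$ with step size $1/L$ solves
\begin{equation}\label{eq:newton}
\nabla^2 f(x_k)\,s=-\frac1L\nabla f(x_k).
\end{equation}
Its analysis in \cite{karimireddy} has two parts: the step decreases $f$ by a multiple of a squared gradient norm, and this squared norm dominates a multiple of the optimality gap. We show that little has to be added to this argument to cover regularization and momentum.

\subsection{Contributions}

The methods, the Lyapunov function and the rates are due to Morshed, and the estimates in Lemmas \ref{lem:two} and \ref{lem:step} occur in equivalent forms in \cite{morshed}. What we contribute is their derivation.
\begin{itemize}
\item \textbf{One inequality for gradient and momentum.} Both terms are controlled by substituting a test vector in the one-line inequality \eqref{eq:key}. The auxiliary matrix and its spectral analysis are not needed.
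\item \textbf{One identity for both methods.} The difference of squares \eqref{eq:squares} replaces the term-by-term expansion of the Lyapunov function. PNM is the case of zero momentum.
\item \textbf{A complete argument.} In \cite{morshed}, relative smoothness is applied at the new iterate without checking that it lies in the level set, and convergence of the iterates is stated without a separate argument. We supply both steps.
\end{itemize}

\section{Notations, Assumptions and Preliminary Results}

This section recalls the setting of \cite{morshed} and proves one fact about level sets.

\subsection{Notations \& Definitions}

For a symmetric matrix $A\succeq0$ we write $\|u\|_A^2=\langle u,Au\rangle$. Let $\bH(x)=\nabla^2f(x)$. Fix a symmetric matrix $G\succ0$ and a penalty parameter $\rho>0$, and put
\begin{equation}\label{eq:K}
B=\frac1\rho G,\qquad \bK(x)=\big(\bH(x)+B\big)^{-1}.
\end{equation}
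With $L$ as in Assumption \ref{a:1} below, fix a number $C$ such that
\begin{equation}\label{eq:C}
C\ge f(x_0)\quad\text{for PNM},\qquad C\ge f(x_1)+\frac L2\|x_1-x_0\|_B^2\quad\text{for ANM},
\end{equation}
where $x_0$, respectively $x_0$ and $x_1$, are the starting points. We work on the level set
\[
\cQ=\{x\in\R^n: f(x)\le C\}.
\]
The hypotheses of \cite{morshed} are imposed on the set $\cQ_\rho$ of points $x,y$ with $f(x)+\frac L2\|x-y\|_B^2\le C$, where $C$ is the value of the left side at the starting pair. (For ANM this pair is $(x_1,x_0)$.) Taking $y=x$ shows that $\cQ\subseteq\cQ_\rho$, so those hypotheses imply ours.

\subsection{Assumptions}

The function $f$ is convex and twice differentiable, and it has a minimizer $x^*$ with value $f^*$. Note that $x^*\in\cQ$. As in \cite{gower,morshed}, the next two conditions are standing assumptions.

\begin{assumption}\label{a:1}
For some $0<\mu\le L$ and all $x,y\in\cQ$,
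\begin{align}
f(y)&\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2_{\bH(x)},\label{eq:upper}\\
f(y)&\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2_{\bH(x)}.\label{eq:lower}
\end{align}
\end{assumption}

\begin{assumption}\label{a:2}
$\nabla f(x)\in\Range(\bH(x))$ for every $x\in\cQ$.
\end{assumption}

\subsection{Preliminary Results}

The next lemma lets us use \eqref{eq:upper} at a point not yet known to lie in $\cQ$. For Newton's method this issue is addressed in \cite[Lemma 3]{karimireddy}. The lemma can be skipped if \eqref{eq:upper} holds on all of $\R^n$. Write
\[
T_x(s)=f(x)+\langle\nabla f(x),s\rangle+\frac L2\|s\|^2_{\bH(x)}.
\]

\begin{lemma}\label{lem:level}
If $x\in\cQ$ and $T_x(s)<C$, then $f(x+s)\le T_x(s)$.
\end{lemma}

\begin{proof}
Since $T_x$ is convex and $T_x(0)\le C$, we have $T_x(ts)<C$ for $0<t\le1$. Hence $f(x+ts)\ne C$ for these $t$: equality would put $x+ts$ in $\cQ$, and \eqref{eq:upper} would give $C\le T_x(ts)$. For small $t>0$ we have $f(x+ts)<C$, because either $f(x)<C$, or $f(x)=C$ and $\langle\nabla f(x),s\rangle\le T_x(s)-C<0$. By the intermediate value theorem $f(x+s)<C$, so \eqref{eq:upper} applies to $y=x+s$.
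\end{proof}

\section{Lagrangian Penalty Approaches}

Morshed derives the two methods by treating \eqref{eq:newton} as a constraint. We need only the resulting updates \cite[(3.3) and (3.10)]{morshed}, which we take as definitions. Both are expressed by the step
\begin{equation}\label{eq:s}
s(x,d)=\bK(x)\Big(Bd-\frac1L\nabla f(x)\Big).
\end{equation}
As in the convergence theorems of \cite{morshed}, $G$ and $\rho$ are fixed. Increasing penalties are discussed in Remark \ref{rem:rho}.

\subsection{Penalty Newton Method (PNM)}

A quadratic penalty on the constraint leads to
\begin{equation}\label{eq:pnm}
x_{k+1}=x_k+s(x_k,0)=x_k-\frac1L\bK(x_k)\nabla f(x_k),\qquad k\ge0.
\end{equation}
For $G=I$ this is Levenberg's regularization of the Newton step.

\subsection{Augmented Newton Method (ANM)}

An augmented Lagrangian leads, after the multiplier is eliminated, to
\begin{equation}\label{eq:anm}
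x_{k+1}=x_k+s(x_k,\,x_k-x_{k-1}),\qquad k\ge1.
\end{equation}
This is PNM with heavy ball momentum, whose coefficient is the matrix $\bK(x_k)B$.

\section{Main Results}

We prove an estimate for the step \eqref{eq:s} and read off both theorems from it. The results of \cite{morshed} are stated in terms of the Lyapunov function
\[
\cV_k(\rho)=f(x_k)-f^*+\frac{L}{2\rho}\|x_k-x_{k-1}\|_G^2
\]
and the constants
\[
\xi=\min_{x\in\cQ_\rho}\ \min_{0\ne v\in\Range(\bH(x))}\frac{\|\bH^{\frac12}(x)v\|^2_{\bK(x)}}{\|v\|^2},
\qquad
\beta=\min_{x\in\cQ_\rho}\lambda_{\min}\Big(\bK^{\frac12}(x)G\bK^{\frac12}(x)\Big).
\]
Here $\beta\ge0$, and $0<\xi\le1$ because $\bK(x)\succ0$ and $\bH(x)\preceq\bK^{-1}(x)$. By definition, every $x\in\cQ$ satisfies
\begin{align}
\|\bH^{\frac12}(x)v\|^2_{\bK(x)}&\ge\xi\|v\|^2\quad\text{for all }v\in\Range(\bH(x)),\label{eq:xi}\\
G&\succeq\beta\,\bK^{-1}(x).\label{eq:beta}
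\end{align}
Nothing else about these constants is used, so the results hold for any $\xi\in(0,1]$ and $\beta\ge0$ that satisfy \eqref{eq:xi} and \eqref{eq:beta} on $\cQ$.

The first bound below is the usual gradient estimate of \cite{karimireddy,gower}. The proof of the second adapts the classical Cauchy--Schwarz argument for Bergstr\"om's inequality on the inverse of a sum of matrices (for that inequality see \cite[Chapter 2]{beckenbach}).

\begin{lemma}\label{lem:two}
Let $x\in\cQ$, and let $d\in\R^n$ satisfy $Bd\in\Range(\bH(x))$. Then
\begin{align}
\|\nabla f(x)\|^2_{\bK(x)}&\ge2\mu\xi\,[f(x)-f^*],\label{eq:grad}\\
\|Bd\|^2_{\bK(x)}&\le(1-\xi)\,\|d\|_B^2.\label{eq:mom}
\end{align}
\end{lemma}

\begin{proof}
Write $\bH=\bH(x)$ and $\bK=\bK(x)$. Any $p\in\Range(\bH)$ equals $\bH^{\frac12}v$ for some $v\in\Range(\bH^{\frac12})=\Range(\bH)$. For every $u\in\R^n$, expanding $\|v-\bH^{\frac12}u\|^2\ge0$ gives
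\begin{equation}\label{eq:key}
\|p\|_{\bK}^2\overset{\eqref{eq:xi}}{\ge}\xi\|v\|^2\ge\xi\big(2\langle p,u\rangle-\|u\|_{\bH}^2\big).
\end{equation}

First take $p=\nabla f(x)$, as Assumption \ref{a:2} permits, and $u=\mu(x-x^*)$. Then
\[
\|\nabla f(x)\|^2_{\bK}\ge2\mu\xi\Big(\langle\nabla f(x),x-x^*\rangle-\frac\mu2\|x-x^*\|^2_{\bH}\Big)\overset{\eqref{eq:lower}}{\ge}2\mu\xi\,[f(x)-f^*].
\]

Next take $p=Bd$ and put $z=\bK p$. Since $p=(\bH+B)z$,
\[
a:=\|p\|^2_{\bK}=\langle p,z\rangle=\|z\|^2_{\bH}+\|z\|_B^2.
\]
With $u=z/\xi$, inequality \eqref{eq:key} reads $a\ge2a-\|z\|_{\bH}^2/\xi$, that is, $\|z\|^2_{\bH}\ge\xi a$. So $\|z\|_B^2\le(1-\xi)a$, and the Cauchy--Schwarz inequality gives
\[
a^2=\langle Bd,z\rangle^2\le\|d\|_B^2\,\|z\|_B^2\le(1-\xi)\,a\,\|d\|_B^2.
\]
Dividing by $a$ proves \eqref{eq:mom}, which is trivial if $a=0$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $f(x)+\frac L2\|d\|_B^2\le C$ and $Bd\in\Range(\bH(x))$. Then $s=s(x,d)$ satisfies
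\begin{equation}\label{eq:step}
f(x+s)+\frac L2\|s\|_B^2\le f(x)-\frac1{2L}\|\nabla f(x)\|^2_{\bK(x)}+(1-\xi)\frac L2\|d\|_B^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $p=Bd$ and $q=\frac1L\nabla f(x)$, so that $(\bH(x)+B)s=p-q$. Then
\begin{align}
T_x(s)+\frac L2\|s\|_B^2-f(x)
&=\frac L2\big\langle 2q+(\bH(x)+B)s,\ s\big\rangle\nonumber\\
&=\frac L2\big\langle p+q,\ \bK(x)(p-q)\big\rangle
=\frac L2\Big(\|p\|^2_{\bK(x)}-\|q\|^2_{\bK(x)}\Big).\label{eq:squares}
\end{align}
By \eqref{eq:mom}, this proves \eqref{eq:step} with $T_x(s)$ in place of $f(x+s)$. If $s=0$ these two numbers are equal. If $s\ne0$ then $T_x(s)<C$, since the right side of \eqref{eq:step} is at most $C$, and Lemma \ref{lem:level} gives $f(x+s)\le T_x(s)$.
\end{proof}

For ANM we also use Assumption 3 of \cite{morshed}. It holds automatically when the Hessians $\bH(x_k)$ are positive definite.

\begin{assumption}\label{a:3}
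The ANM iterates satisfy $G(x_k-x_{k-1})\in\Range(\bH(x_k))$ for all $k\ge1$.
\end{assumption}

\begin{theorem}[Theorem 4.5 in \cite{morshed}]\label{thm:pnm}
Under Assumptions \ref{a:1} and \ref{a:2}, the PNM iterates converge to a minimizer of $f$, and for all $k\ge0$,
\[
f(x_{k+1})-f^*\le(1-\eta)^{k+1}\,[f(x_0)-f^*],\qquad\eta=\frac{\mu\xi(\beta+\rho)}{\rho L}.
\]
\end{theorem}

\begin{proof}
Suppose that $x_k\in\cQ$, which holds for $k=0$ by \eqref{eq:C}, and let $s=x_{k+1}-x_k$. We have
\[
\frac L2\|s\|_B^2\overset{\eqref{eq:beta}}{\ge}\frac{\beta L}{2\rho}\|s\|^2_{\bK^{-1}(x_k)}\overset{\eqref{eq:pnm}}{=}\frac{\beta}{2\rho L}\|\nabla f(x_k)\|^2_{\bK(x_k)}.
\]
Hence Lemma \ref{lem:step} with $d=0$ yields
\[
f(x_{k+1})-f^*\le f(x_k)-f^*-\frac{\beta+\rho}{2\rho L}\|\nabla f(x_k)\|^2_{\bK(x_k)}\overset{\eqref{eq:grad}}{\le}(1-\eta)\,[f(x_k)-f^*].
\]
In particular $x_{k+1}\in\cQ$, and the rate follows by induction. (If $\eta>1$, the last display forces every gap to be zero.) Inequality \eqref{eq:step} also gives $\frac L2\|x_{k+1}-x_k\|_B^2\le f(x_k)-f^*$. The steps therefore decay geometrically, so $(x_k)$ is a Cauchy sequence. By continuity its limit has value $f^*$.
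\end{proof}

\begin{theorem}[Theorem 4.6 in \cite{morshed}]\label{thm:anm}
Under Assumptions \ref{a:1}--\ref{a:3}, the ANM iterates converge to a minimizer of $f$, and for all $k\ge1$,
\[
\cV_{k+1}(\rho)\le\Big(1-\xi\frac\mu L\Big)^k\,\cV_1(\rho).
\]
\end{theorem}

\begin{proof}
Suppose that $f^*+\cV_k(\rho)\le C$, which holds for $k=1$ by \eqref{eq:C}. Lemma \ref{lem:step} applies with $x=x_k$ and $d=x_k-x_{k-1}$. Together with \eqref{eq:grad} and $\mu\le L$, it gives
\[
\cV_{k+1}(\rho)\le\Big(1-\xi\frac\mu L\Big)[f(x_k)-f^*]+(1-\xi)\frac L2\|d\|_B^2\le\Big(1-\xi\frac\mu L\Big)\cV_k(\rho).
\]
In particular $f^*+\cV_{k+1}(\rho)\le C$, and the rate follows by induction. Since $\cV_k(\rho)$ bounds both $\frac L2\|x_k-x_{k-1}\|_B^2$ and $f(x_k)-f^*$, the sequence $(x_k)$ is Cauchy and its limit has value $f^*$.
\end{proof}

\begin{remark}
Assumption \ref{a:3} is not repeated in the statement of \cite[Theorem 4.6]{morshed}, but the proof there uses it through \cite[Lemma 4.4]{morshed}. It cannot be omitted. On $\R^2$ take $f(t_1,t_2)=t_1^2/2$, $G=I$ and $\rho=\mu=L=1$. Assumptions \ref{a:1} and \ref{a:2} hold, and $\xi=1/2$. From $x_0=(0,0)$ and $x_1=(0,1)$, ANM produces $x_k=(0,k)$. The iterates diverge, and $\cV_k(\rho)=1/2$ for all $k$.
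\end{remark}

\begin{remark}\label{rem:rho}
The pseudocode in \cite{morshed} lets the penalty grow. Suppose that step $k$ uses $\rho_k$, where $(\rho_k)$ is nondecreasing and starts at $\rho$. Increasing the penalty increases $\bK(x)$ in the semidefinite order, so \eqref{eq:xi} and \eqref{eq:beta} remain valid with the same $\xi$ and $\beta$. The proofs above then show that step $k$ of PNM contracts the gap by the factor $1-\mu\xi(\beta+\rho_k)/(\rho_kL)$, and that ANM satisfies
\[
\cV_{k+1}(\rho_{k+1})\le\cV_{k+1}(\rho_k)\le\Big(1-\xi\frac\mu L\Big)\cV_k(\rho_k).
\]
\end{remark}

\section{Conclusion}

We have derived the global linear rates of the Penalty and Augmented Newton methods from the identity \eqref{eq:squares} and the inequality \eqref{eq:key}. The identity separates the effect of the gradient from that of the momentum. The inequality controls both, which explains why the same constant $\xi$ governs the decrease of the objective and the damping of the momentum.

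\end{document}
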